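\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\BP}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ray}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\title{Extremizers for the structured singular value\\
without simplicity or nondegeneracy assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

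\begin{document}
\maketitle

\begin{abstract}
Guglielmi, Rehman and Kressner characterized the locally extremal perturbations
that yield lower bounds for the structured singular value. They assume that the
extremal eigenvalue is simple and that its eigenvectors are nondegenerate on every
block. We give a characterization that needs neither assumption: at a local
extremizer with nonzero objective value, each complex block either has unit norm
or can be changed arbitrarily without moving the eigenvalue. Our main result is of
Perron--Frobenius type. If all blocks are complex and nonrepeated and the matrix is
block irreducible, then the extremal eigenvalue is semisimple, and one positive
block scaling maps its right eigenspace onto its left eigenspace. Among complex
structures with $S$ repeated scalar and $F$ full blocks, irreducibility forces
semisimplicity exactly when $S=0$ or $2S+F\le3$. We also prove that, for almost
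every matrix, nonzero extremal eigenvalues are simple and nondegenerate on all
complex blocks. Nondegeneracy on real blocks is not generic.
\end{abstract}

\section{Introduction}

The structured singular value (SSV) $\mu_\BP(M)$ of Doyle \cite{D82,PD93} measures
the robustness of a feedback loop under block diagonal uncertainty. Its exact
computation is NP-hard \cite{BYDM94}. Lower bounds are usually obtained by locally
optimizing an eigenvalue of $M\Delta$ over the admissible perturbations $\Delta$;
see \cite{NP26} for a recent account of this and related nearness problems. The
design of such methods rests on a description of the local optimizers.

Guglielmi, Rehman and Kressner \cite[Theorems 3.3, 3.4 and 4.2]{GRK} showed that
all blocks of a local extremizer have unit norm, and that its complex full blocks
are aligned with the eigenvectors and may be replaced by blocks of rank one. They
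assume that the extremal eigenvalue is simple and that certain blockwise products
of its eigenvectors are nonzero. Assumptions of the same kind appear in
\cite[Sec.~7.2]{PD93} in the derivation of the power method of \cite{PFD88}; see
also \cite{FT86} and, for mixed structures, \cite{YD97}. They concern the unknown
optimizer rather than the data, and they fail for very simple matrices. Without
them it is classical that, for complex structures, \emph{some} global extremizer
is unitary and some global extremizer has full blocks of rank at most one
\cite{D82,PD93}. These facts say nothing about the Jordan structure or the
eigenvectors at a given extremizer.

In this paper we study all local extremizers with nonzero objective value.
\begin{enumerate}
\item For every block structure and every Jordan structure, we replace the
eigenvector products by a matrix $\Gamma$ built from the spectral projector. A
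block with $\Gamma_k\ne0$ has unit norm and is aligned with $\Gamma_k$. A complex
block with $\Gamma_k=0$ has no influence on the eigenvalue
(Theorems~\ref{th:ext} and~\ref{th:mix}).
\item For nonrepeated complex blocks and block irreducible $M$, the extremal
eigenvalue is semisimple, and its left eigenvectors are $y=Dx$, where $x$ runs
through the right eigenvectors and $D$ is a fixed positive block scaling
(Theorem~\ref{th:main}). This is our main result. Its hypothesis can be read off
from the zero pattern of $M$.
\item For complex structures with $S$ repeated scalar and $F$ full blocks,
irreducibility forces semisimplicity if and only if $S=0$ or $2S+F\le3$
(Theorem~\ref{th:class}).
\item For almost every $M$, every nonzero extremal eigenvalue is simple and is
nondegenerate on all complex blocks (Theorem~\ref{th:gen}). For complex structures
this genericity is stated without proof in \cite{GRK}.
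\end{enumerate}
The second result is easy for a global extremizer when $\mu_\BP(M)$ equals
$\|D^{1/2}MD^{-1/2}\|_2$ for some scaling $D$, because one is then dealing with a
unimodular eigenvalue of a contraction. However, this scaled upper bound can
exceed the SSV by an arbitrarily large factor \cite{Treil}. Our result holds for
any number of blocks, and also at extremizers that are not global.

The proof uses stable polynomials \cite{BKPS,Br07,COSW}. The closest result we
know is due to Al~Ahmadieh \cite{AA}, building on work with Vinzant \cite{AV}: if
$A$ is irreducible and $\det(A+\diag(\xi))$ is real stable, then $A$ is diagonally
similar to a Hermitian matrix. From these papers we borrow the idea of factoring
Rayleigh differences into cofactors. Our determinants have complex coefficients
and are free of zeros only near one boundary point, so that the Hermitian
structure has to be found on the kernel alone.

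\subsection{Overview of the article}

Section~\ref{sec:fw} fixes the notation and defines $\Gamma$.
Section~\ref{sec:compl} treats complex structures and contains the main theorem
and the classification. Section~\ref{sec:mix} admits real blocks and proves the
genericity statement.

\section{Framework}\label{sec:fw}

Let $M\in\C^{n\times n}$, and let $\BP$ be the set of block diagonal matrices
$\Delta=\diag(\Delta_1,\dots,\Delta_{S+F})$ with square blocks of prescribed
sizes. Of these, $S$ are \emph{repeated scalar} blocks $\delta I_r$ with $r\ge2$,
and $F$ are \emph{full} blocks. Blocks of size one count as full. Each block is
declared to be real or complex, and $\BP$ is \emph{purely complex} if no block is
real. Vectors $x=(x_k)$ and matrices $M=(M_{kl})$ are partitioned accordingly. We
write $\K=\{\Delta\in\BP:\|\Delta\|_2\le1\}$ and
$\langle X,Y\rangle=\tr(X^*Y)$, and $P_\BP$ is the orthogonal projection onto
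$\BP$ for $\Re\langle\cdot,\cdot\rangle$.

Fix $\eps>0$. As in \cite{GRK}, we consider two problems over all pairs
$(\Delta,\lambda)$ with $\Delta\in\K$ and $\lambda$ an eigenvalue of
$\eps M\Delta$:
\begin{align}
&\text{maximize } |\lambda| &&(\BP\text{ purely complex}),\label{eq:P1}\\
&\text{minimize } |1-\lambda| &&(\BP\text{ arbitrary}).\label{eq:P2}
\end{align}
The maximum in \eqref{eq:P1} equals $\eps\mu_\BP(M)$.

\begin{definition}
Such a pair $(\Delta,\lambda)$ is a \emph{local extremizer} of \eqref{eq:P1} or
\eqref{eq:P2} if its objective value is nonzero and no admissible pair in some
neighborhood of $(\Delta,\lambda)$ has a strictly better value.
\end{definition}

We require neither $\|\Delta\|_2=1$ nor that $\lambda$ be the best eigenvalue of
$\eps M\Delta$. The value zero is excluded because every pair with $\lambda=1$
minimizes \eqref{eq:P2}; the proofs in \cite{GRK} need this exclusion as well.

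\begin{definition}
For purely complex $\BP$, the matrix $M$ is \emph{irreducible} if $\{0\}$ and
$\C^n$ are the only subspaces invariant under $M$ and under all $\Delta\in\BP$.
\end{definition}

For $S=0$ the subspaces invariant under $\BP$ are the sums of blocks.
Irreducibility then means that the directed graph on $\{1,\dots,F\}$ with an arc
$l\to k$ whenever $M_{kl}\neq0$ is strongly connected.

\subsection{A motivating example}\label{sec:ex}

Let $\BP$ consist of the complex diagonal matrices of the appropriate size, and
consider
\[
M_1=\frac13\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix},\qquad
M_2=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \eps=1.
\]
The matrix $M_1$ is irreducible and orthogonal, so $\mu_\BP(M_1)=1$. For every
$|t|\le1$, the perturbation $\diag(1,1,t)$ is a global extremizer with $\lambda=1$
and eigenvector $(1,-1,0)^{\rm T}$. For $|t|<1$ its last block does not have unit
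norm, and for $t=1$ the eigenvalue is double. Thus irreducibility implies neither
the assumptions nor the conclusion of \cite[Theorem 3.3]{GRK}. For the reducible
matrix $M_2$, the global extremizer $(I,1)$ even has a defective eigenvalue.

\subsection{The gradient of a group of eigenvalues}

Both problems ask to maximize $\Re f(\lambda)$, with $f(w)=\log w$ for
\eqref{eq:P1} and $f(w)=-\log(1-w)$ for \eqref{eq:P2}. Let $(\Delta,\lambda)$ be a
local extremizer and $m$ the algebraic multiplicity of $\lambda$. Fix a branch of
$f$ near $\lambda$ and set
\begin{equation}\label{eq:Gamma}
R=\frac1{2\pi\iu}\oint f'(w)(wI-\eps M\Delta)^{-1}\,dw,\qquad
\Gamma=\diag(\Gamma_k)=P_\BP\big((RM)^*\big),
\end{equation}
where the integral is over a small circle around $\lambda$. The matrix $R$ has
rank $m$. The next lemma is standard; cf.\ \cite[Chapter II]{Kato}.

\begin{lemma}\label{lem:der}
For $\Delta'$ near $\Delta$, let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of
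$\eps M\Delta'$ near $\lambda$. Then $\Phi(\Delta')=\sum_if(\lambda_i)$ is
holomorphic, and its derivative at $\Delta$ is $H\mapsto\eps\tr(RMH)$.
\end{lemma}
\begin{proof}
Differentiate
$\Phi(\Delta')=\frac1{2\pi\iu}\oint f(w)\tr(wI-\eps M\Delta')^{-1}dw$ and
integrate by parts.
\end{proof}

If $m=1$, with right and left eigenvectors $x$ and $y$, then
$R=f'(\lambda)xy^*/(y^*x)$. With the scaling of eigenvectors used in \cite{GRK},
$\Gamma$ is a positive multiple of $P_\BP(zx^*)$, where $z=M^*y$. The
nondegeneracy assumptions of \cite{GRK} therefore say exactly that
$\Gamma_k\neq0$ for all $k$.

\section{Purely complex perturbations}\label{sec:compl}

Throughout this section $\BP$ is purely complex, and extremizers refer to
\eqref{eq:P1}.

\subsection{Extremizers}

Let $\Gamma_k=U_k\Sigma_kV_k^*$ be a compact singular value decomposition, and put
\[
\Delta^\circ=\diag(U_kV_k^*)\in\K,\qquad
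\cF=\{H\in\BP:\ \Gamma^*H=0,\ H\Gamma^*=0\},
\]
with $U_kV_k^*=0$ if $\Gamma_k=0$. Note that $\cF$ contains every $H\in\BP$ that
is supported on the blocks with $\Gamma_k=0$.

\begin{theorem}\label{th:ext}
Let $(\Delta,\lambda)$ be a local extremizer, where $\lambda$ has algebraic
multiplicity $m$.
\begin{enumerate}
\item[(i)] If $\Gamma_k\ne0$, then $\Delta_kV_k=U_k$ and $\Delta_k^*U_k=V_k$. In
particular, $\|\Delta_k\|_2=1$.
\item[(ii)] For every $H\in\cF$, of any norm, $\lambda$ is an eigenvalue of
$\eps M(\Delta+H)$ of algebraic multiplicity at least $m$.
\item[(iii)] $\Gamma_k=0$ if and only if $\lambda$ remains an eigenvalue of
multiplicity at least $m$ under every change of the $k$th block alone.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $\Re\Phi$ has a local maximum on the convex set $\K$ at $\Delta$.
By Lemma~\ref{lem:der}, $\Delta_k$ maximizes $\Re\langle\Gamma_k,\cdot\rangle$
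over the unit ball of its block. In terms of the singular triplets
$(\sigma_j,u_j,v_j)$ of $\Gamma_k$, comparison with $U_kV_k^*$ gives
$\sum_j\sigma_j\Re(u_j^*\Delta_kv_j)\ge\sum_j\sigma_j$. Since $\Delta_k$ is a
contraction, $\Delta_kv_j=u_j$ and $\Delta_k^*u_j=v_j$ for all $j$.

(ii) We argue as in Hopf's boundary lemma. By (i), $H_0=\Delta-\Delta^\circ$ lies
in the complex vector space $\cF$. For $H\in\cF$ we have
$\|\Delta^\circ+H\|_2=\max(\|\Delta^\circ\|_2,\|H\|_2)$, so that $\|H_0\|_2\le1$.
The holomorphic function $\psi(H)=\Phi(\Delta+H)-\Phi(\Delta)$, defined for small
$H\in\cF$, has linear term $\eps\tr(\Gamma^*H)=0$. Suppose that $\psi\not\equiv0$,
and let $\psi_d$, of degree $d\ge2$, be its lowest homogeneous term. Consider the
open cone
\[
\mathcal C=\{t(H-H_0):\ t>0,\ H\in\cF,\ \|H\|_2<1\}\subset\cF .
\]
Short steps from $\Delta$ in these directions stay in $\K$, so $\Re\psi_d\le0$ on
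$\mathcal C$. For $|\varphi|<\pi/2$ the cone contains $-e^{\iu\varphi}H_0$,
because $|1-te^{\iu\varphi}|<1$ for small $t>0$. Hence
$\Re(e^{\iu d\varphi}\psi_d(-H_0))\le0$ for all these $\varphi$, and $d\ge2$
forces $\psi_d(-H_0)=0$. Thus $\Re\psi_d$ attains its maximum over the open set
$\mathcal C$. The maximum principle gives $\psi_d\equiv0$, a contradiction.

So $\psi\equiv0$. On the nonempty open set of small $H\in\cF$ with
$\|H_0+H\|_2<1$, we have $\Re f(\lambda_i)\le\Re f(\lambda)$ for each $i$, and now
equality must hold for each $i$. Near a point of this set where the number of
distinct $\lambda_i$ is maximal, the $\lambda_i$ are holomorphic in $H$, and hence
constant. The coefficients of $\prod_i(w-\lambda_i)$ are holomorphic near $H=0$,
so this product equals $(w-\lambda)^m$ for all small $H\in\cF$. Divisibility of
the characteristic polynomial by $(w-\lambda)^m$ is a polynomial condition on $H$,
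and therefore holds on all of $\cF$.

(iii) One implication follows from (ii). Conversely, if $\lambda$ keeps its
multiplicity, then $\Phi$ is constant along the $k$th block, and $\Gamma_k=0$ by
Lemma~\ref{lem:der}.
\end{proof}

\begin{remark}
Taking $H=-H_0$ shows that $\lambda$ is an eigenvalue of $\eps M\Delta^\circ$ of
multiplicity at least $m$. The full blocks of $\Delta^\circ$ have rank at most
$m$. For $m=1$ this is the rank-one replacement of \cite[Theorem 3.4]{GRK}.
\end{remark}

We shall often replace $M$ by $\eps M/\lambda$, so that $\eps=\lambda=1$. A local
extremizer then satisfies
\begin{equation}\label{eq:nonzero}
\det(I-M\Delta')\neq0\quad\text{for all $\Delta'\in\BP$ near $\Delta$ with }
\|\Delta'\|_2<1.
\end{equation}
Indeed, otherwise $(t\Delta',t)$ would be a better pair for $t$ slightly larger
than $1$.

\subsection{Locally stable determinants}

Call a polynomial in $\xi\in\C^n$ \emph{stable} if it has no zero with
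$\Re\xi_j>0$ for all $j$, and \emph{locally stable} if it has no such zero in some
polydisk around the origin. It is \emph{multiaffine} if it has degree at most one
in each variable. We write $\bar q$ for the polynomial (or rational function) with
conjugated coefficients, $\one=(1,\dots,1)$, and
\[
\Ray_{ij}(q)=\partial_iq\,\partial_jq-q\,\partial_i\partial_jq
\]
for the Rayleigh differences. The facts in the next lemma are known
\cite{AV,Br07,COSW}.

\begin{lemma}\label{lem:stable}
Let $q$ be homogeneous and stable.
\begin{enumerate}
\item[(a)] $q(a)/q(b)>0$ for all vectors $a,b$ with positive entries. In
particular, $q/q(\one)$ has real coefficients.
\item[(b)] If $q$ is also real, multiaffine and irreducible over $\C$, and depends
on $\xi_i$ and $\xi_j$, then $\Ray_{ij}(q)$ is a nonzero polynomial that is
nonnegative on $\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $t\notin(-\infty,0]$, a rotation moves both $1$ and $t$ into the open right
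half-plane, so $q(a+tb)\ne0$. Also $q(a)\neq0$. The roots $t_i$ of
$t\mapsto q(a+tb)$ are thus negative, and $q(a)/q(b)=\prod_i(-t_i)>0$.

(b) By \cite[Theorem 5.6]{Br07}, a real multiaffine polynomial without zeros in
the product of the open upper half-planes has nonnegative Rayleigh differences on
$\R^n$. By homogeneity this applies to $q$. If $\Ray_{ij}(q)=0$, then $q$ divides
$\partial_iq$ or $\partial_jq$. This is impossible, as both are nonzero and of
smaller degree.
\end{proof}

\begin{lemma}\label{lem:conj}
If $g,h$ are nonzero multiaffine polynomials and $gh\ge0$ on $\R^n$, then
$h=\kappa\bar g$ for a constant $\kappa>0$.
\end{lemma}
\begin{proof}
Fix generic real values of all variables but one. We obtain two nonzero affine
functions whose product is nonnegative on $\R$. Either both are constant, or both
have degree one and their roots are conjugate. In both cases $h/\bar g$ does not
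depend on the remaining variable. All partial derivatives of the rational function
$h/\bar g$ therefore vanish, so it is a constant $\kappa$. Finally,
$gh=\kappa|g|^2$ on $\R^n$ gives $\kappa>0$.
\end{proof}

The next lemma is a simple local instance of the Puiseux analysis of stable
polynomials; see \cite{BKPS}.

\begin{lemma}\label{lem:puiseux}
Let $P(s,t)$ be locally stable, and suppose that its lowest homogeneous part is a
multiple of $s^\alpha t^\beta$. Then $s^\alpha$ divides $P$.
\end{lemma}
\begin{proof}
Write $P=s^{\alpha'}t^{\beta'}P_0$, with $P_0$ divisible by neither $s$ nor $t$.
If $P_0(0,0)\ne0$, then $\alpha'=\alpha$ and we are done. Otherwise $P_0$ vanishes
on a Puiseux branch $s=ct^\gamma(1+o(1))$, $t\to0$, with $c\ne0$ and $\gamma>0$.
If $\gamma=1$, the lowest homogeneous part of $P$ vanishes at $(c,1)$, which is
false. If $\gamma>1$ and $\arg t$ runs through $(-\pi/2,\pi/2)$, then
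$\arg(ct^\gamma)$ runs through an interval of length greater than $\pi$. The
branch thus has points arbitrarily close to $0$ with $\Re s>0$ and $\Re t>0$,
contradicting local stability. If $\gamma<1$, exchange $s$ and $t$.
\end{proof}

The following proposition is the core of the main theorem.

\begin{proposition}\label{prop:key}
Let $A\in\C^{n\times n}$ be singular, and assume that the directed graph with an
arc $j\to i$ whenever $A_{ij}\ne0$ is strongly connected. If
$p(\xi)=\det(A+\diag(\xi))$ is locally stable, then $0$ is a semisimple eigenvalue
of $A$. Moreover, there is a positive diagonal matrix $D$ such that the
corresponding spectral projector $\Pi$ satisfies $D\Pi=\Pi^*D$.
\end{proposition}
\begin{proof}
The polynomial $p$ is multiaffine. Let $q$ be its lowest homogeneous part, of
degree $m\ge1$. Since $q(\xi)=\lim_{t\downarrow0}t^{-m}p(t\xi)$, Hurwitz's theorem
shows that $q$ is stable. In particular $q(\one)\ne0$, so $m$ is the algebraic
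multiplicity of the eigenvalue $0$ of $A$. The irreducible factors of $q$ are
homogeneous, stable and multiaffine, and they depend on pairwise disjoint sets of
variables.

Fix one such factor $g$, normalized by $g(\one)=1$. It is real by
Lemma~\ref{lem:stable}(a). Let $C$ index the variables on which $g$ depends, let
$L$ be the complement of $C$, and let $m_C=\deg g$. Write $\xi=(u,w)$ with
$u\in\C^C$ and $w\in\C^L$, so that $q=g(u)h(w)$. If $L$ is empty, all terms
involving $w$ or $L$ below are to be omitted. We shall construct a projector of
rank $m_C$, supported on $C\times C$, that is annihilated by $A$ on both sides.

\smallskip
\emph{Step 1: there is a nonzero multiaffine polynomial $r$ such that}
\begin{equation}\label{eq:step1}
p(u,w)=r(w)g(u)+(\text{terms of degree greater than $m_C$ in }u).
\end{equation}
For vectors $a,b$ with positive entries, the polynomial $p(sa,tb)$ is locally
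stable, with lowest homogeneous part $g(a)h(b)s^{m_C}t^{m-m_C}\neq0$. By
Lemma~\ref{lem:puiseux} it is divisible by $s^{m_C}$. Since $a$ and $b$ are
arbitrary, $p$ has no terms of degree less than $m_C$ in $u$.

Let $p_0(u,w)=\lim_{s\downarrow0}s^{-m_C}p(su,w)$ collect the terms of degree
$m_C$ in $u$. Its lowest homogeneous part is $q$, so $p_0\ne0$. Let $\Omega$ be
the set of $w$ with $\Re w_j>0$ and $|w_j|<\eta$ for all $j$, where $\eta$ is
small. By Hurwitz's theorem, $p_0$ has no zeros with $w\in\Omega$ and all
$\Re u_i>0$. By Lemma~\ref{lem:stable}(a), for each positive vector $a$ the
holomorphic function $p_0(a,w)/p_0(\one,w)$ is real on $\Omega$, and hence
constant. Therefore $p_0(u,w)=r(w)\tilde g(u)$, with $r=p_0(\one,\cdot)$ and a
homogeneous polynomial $\tilde g$ satisfying $\tilde g(\one)=1$. Comparing lowest
homogeneous parts gives $\tilde g=g$.

\smallskip
\emph{Step 2: the leading terms of the cofactors.}
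Let $G(\xi)=(A+\diag(\xi))^{-1}=K(\xi)/p(\xi)$. The entries of the adjugate $K$
are multiaffine, and
\begin{equation}\label{eq:res}
\partial_lG_{ij}=-G_{il}G_{lj},\qquad G_{ii}=\partial_ip/p.
\end{equation}
These identities give $K_{ij}K_{ji}=\Ray_{ij}(p)$. Let $i,j\in C$. By
\eqref{eq:step1} and Lemma~\ref{lem:stable}(b), the part of $\Ray_{ij}(p)$ of
lowest degree in $u$ is $r(w)^2\Ray_{ij}(g)(u)\ne0$. If $\phi_{ij}$ denotes the
part of $K_{ij}$ of lowest degree in $u$, then
\[
\phi_{ij}\phi_{ji}=r(w)^2\,\Ray_{ij}(g)(u).
\]
A multiaffine polynomial has no repeated factor. Each irreducible factor of $r$
thus occurs exactly twice on the right, and exactly once in each of $\phi_{ij}$
and $\phi_{ji}$. Consequently
\[
\phi_{ij}=r(w)g_{ij}(u),\qquad g_{ij}g_{ji}=\Ray_{ij}(g),
\]
where the $g_{ij}$ are nonzero, homogeneous, multiaffine and \emph{independent of
$w$}. Lemmas~\ref{lem:stable}(b) and~\ref{lem:conj} give
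$g_{ji}=\kappa_{ij}\bar g_{ij}$ with $\kappa_{ij}>0$. As $\Ray_{ij}(g)$ has degree
$2m_C-2$, every $g_{ij}$ has degree $m_C-1$. With $T_{ij}=g_{ij}/g$ we obtain
\begin{equation}\label{eq:limit}
\lim_{s\to0}s\,G_{ij}(su,w)=T_{ij}(u),\qquad i,j\in C,
\end{equation}
locally uniformly where $r(w)g(u)\ne0$.

By \eqref{eq:res} and \eqref{eq:limit}, $\partial_lT_{ij}=-T_{il}T_{lj}\ne0$ for
all $i,j,l\in C$. Hence
\[
\kappa_{ij}\,\partial_l\bar T_{ij}=\partial_lT_{ji}=-T_{jl}T_{li}
=-\kappa_{lj}\kappa_{il}\bar T_{lj}\bar T_{il}
=\kappa_{il}\kappa_{lj}\,\partial_l\bar T_{ij},
\]
so that $\kappa_{ij}=\kappa_{il}\kappa_{lj}$. Fixing $o\in C$ and setting
$d_i=\kappa_{io}$, we find $\kappa_{ij}=d_i/d_j$. Define
\[
\Pi_C=\big(T_{ij}(\one)\big)_{i,j\in C},\qquad D_C=\diag(d_i)_{i\in C}.
\]
Then $D_C$ is positive and $D_C\Pi_C$ is Hermitian.

\smallskip
\emph{Step 3: $\Pi_C$ is a projector annihilated by $A$.}
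Let $w$ be such that $r(w)\ne0$ and $A_{LL}+\diag(w)$ is invertible, and form the
Schur complement
\[
A_w=A_{CC}-A_{CL}\big(A_{LL}+\diag(w)\big)^{-1}A_{LC}.
\]
By \eqref{eq:step1}, $\det(A_w+sI)$ vanishes to order exactly $m_C$ at $s=0$. By
\eqref{eq:limit}, $s(A_w+sI)^{-1}\to\Pi_C$. So $0$ is a semisimple eigenvalue of
$A_w$ of multiplicity $m_C$, with spectral projector $\Pi_C$. In particular
$A_w\Pi_C=0=\Pi_CA_w$, and these are identities of rational functions of $w$.
Letting all $w_j$ tend to infinity, we deduce
\begin{equation}\label{eq:schur}
A_{CC}\Pi_C=0,\qquad A_{CL}\big(A_{LL}+\diag(w)\big)^{-1}A_{LC}\Pi_C\equiv0 .
\end{equation}

Suppose that $A_{LC}\Pi_C$ has a column $v\ne0$. By strong connectivity there is a
path $l_1\to\dots\to l_t\to c$ with $l_1,\dots,l_t\in L$, $v_{l_1}\neq0$ and
$c\in C$. Take a shortest one. Expand the $c$th entry of
$A_{CL}(A_{LL}+\diag(w))^{-1}v$ as a Neumann series in the variables $1/w_j$. Up
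to sign, the coefficient of $1/(w_{l_1}\cdots w_{l_t})$ is the sum of
\[
A_{cj_t}A_{j_tj_{t-1}}\cdots A_{j_2j_1}v_{j_1}
\]
over all orderings $(j_1,\dots,j_t)$ of $\{l_1,\dots,l_t\}$. In a nonzero term we
must have $j_1=l_1$, then $j_2=l_2$, and so on, since otherwise the path could be
shortened. The coefficient is thus a single nonzero product, which contradicts
\eqref{eq:schur}. Hence $A_{LC}\Pi_C=0$. The same argument for the transposes
gives $\Pi_CA_{CC}=0$ and $\Pi_CA_{CL}=0$. Extending $\Pi_C$ by zeros to an
$n\times n$ matrix, we have $A\Pi_C=\Pi_CA=0$.

\smallskip
\emph{Step 4: conclusion.}
Let $\Pi$ be the sum of the matrices $\Pi_C$ over all irreducible factors of $q$.
The sets $C$ are disjoint, so $\Pi$ is a projector of rank $\sum m_C=m$, and
$A\Pi=\Pi A=0$. Since $m$ is the algebraic multiplicity of $0$, this eigenvalue is
semisimple and $\Pi$ is its spectral projector. Take $D$ equal to $D_C$ on each
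$C$ and equal to $1$ on the remaining indices.
\end{proof}

\subsection{Irreducible matrices and nonrepeated blocks}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\BP$ be purely complex with $S=0$, let $M$ be irreducible, and let
$(\Delta,\lambda)$ be a local extremizer. Then $\lambda$ is a semisimple
eigenvalue of $\eps M\Delta$. Moreover, there is a matrix
$D=\diag(d_1I,\dots,d_FI)$ with all $d_k>0$ such that every right eigenvector $x$
for $\lambda$ satisfies
\begin{equation}\label{eq:align}
\Delta^*\Delta x=x,\qquad \eps M^*Dx=\bar\lambda\,D\Delta x .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $x\mapsto y=Dx$ maps the right eigenspace onto the left eigenspace;
\item[(ii)] for $z=M^*y$ we have $\|z_k\|_2=d_k|\lambda|\,\|x_k\|_2/\eps$ for
every $k$;
\item[(iii)] $\Gamma_k=0$ if and only if $x_k=0$ for every right eigenvector $x$.
\end{enumerate}
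\end{theorem}
\begin{proof}
To prove semisimplicity and \eqref{eq:align}, we may assume $\eps=\lambda=1$. We
first reduce to the perturbation $I$ by means of Halmos' unitary dilation. Put
\[
W_k=\begin{pmatrix}\Delta_k&(I-\Delta_k\Delta_k^*)^{1/2}\\
(I-\Delta_k^*\Delta_k)^{1/2}&-\Delta_k^*\end{pmatrix},\qquad
E_k=\begin{pmatrix}I\\0\end{pmatrix},
\]
and let $W=\diag(W_k)$, $E=\diag(E_k)$ and $N=EME^*W$. Consider the structure with
$F$ complex full blocks of doubled sizes. If $\Theta$ is a contraction near $I$ in
this structure, then $E^*W\Theta E\in\K$ is near $\Delta$, and $N\Theta$ has the
same nonzero eigenvalues as $ME^*W\Theta E$. So $(I,1)$ is a local extremizer for
$N$. Since $N=E(ME^*W)$ and $M\Delta=(ME^*W)E$, the eigenvalue $1$ has the same
Jordan structure for both matrices, and $x\mapsto Ex$ identifies their right
eigenspaces. Also, $N_{kl}\ne0$ if and only if $M_{kl}\ne0$.

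Let $\Pi$ be the spectral projector of $N$ for the eigenvalue $1$. For the
extremizer $(I,1)$ of $N$, formula \eqref{eq:Gamma} gives $RN=\Pi$, so the blocks
of the gradient are $\Pi_{kk}^*$. By Theorem~\ref{th:ext}(i) their left and right
singular vectors agree. Hence each $\Pi_{kk}$ is Hermitian. The ranges of $N$ and
$\Pi$ lie in the range of $E$. Therefore $N_{kk}$ and $\Pi_{kk}$ are singular, and
neither is a nonzero multiple of the identity.

We choose a block diagonal unitary matrix $Q=\diag(Q_k)$ such that
\begin{itemize}
\item if $k\ne l$ and $N_{kl}\ne0$, then $Q_k^*N_{kl}Q_l$ has no zero entry;
\item if $Y\in\{N_{kk},\Pi_{kk}\}$ is nonzero, then $Q_k^*YQ_k$ has no zero
off-diagonal entry.
\end{itemize}
This is possible because each of the finitely many entries in question is a real
analytic function of $Q$, not identically zero, on a connected manifold. The graph
of $A=I-Q^*NQ$ is then strongly connected. For $F\ge2$ this follows from the first
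property and the irreducibility of $M$, and for $F=1$ from the second property.

If $\xi$ is small and all $\Re\xi_j>0$, then $\Theta=Q(I+\diag(\xi))^{-1}Q^*$ is
near $I$ and $\|\Theta\|_2<1$. By \eqref{eq:nonzero}, applied to $N$,
\[
\det(A+\diag(\xi))=\det(I-N\Theta)\prod_j(1+\xi_j)\ne0 .
\]
Proposition~\ref{prop:key} now shows that the eigenvalue $1$ is semisimple. It
also yields a positive definite $\widetilde D=\diag(\widetilde D_k)$ such that
$Q^*\widetilde DQ$ is diagonal and $\widetilde D\Pi=\Pi^*\widetilde D$.

Next we make each $\widetilde D_k$ scalar. Since $\Pi_{kk}$ is Hermitian, it
commutes with $\widetilde D_k$. If $\Pi_{kk}\ne0$, the second property of $Q$
forces $\widetilde D_k=d_kI$. If $\Pi_{kk}=0$, the positive semidefinite matrix
$\widetilde D\Pi=\Pi^*\widetilde D\Pi$ has a zero $k$th diagonal block. The $k$th
block row and column of $\Pi$ then vanish, and we may replace $\widetilde D_k$ by
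$I$ and set $d_k=1$. Let $D=\diag(d_kI)$, with the original block sizes.

Let $M\Delta x=x$. Then $\widetilde DEx=\widetilde D\Pi Ex=\Pi^*\widetilde DEx$,
so $N^*\widetilde DEx=\widetilde DEx$. Multiplying by $W$ gives
$EM^*Dx=\widetilde DWEx$. The upper and lower halves of the blocks of this
equation read
\[
M^*Dx=D\Delta x,\qquad 0=D(I-\Delta^*\Delta)^{1/2}x,
\]
which is \eqref{eq:align}.

We return to general $\eps$ and $\lambda$. From \eqref{eq:align} we get
$(\eps M\Delta)^*Dx=\bar\lambda Dx$ and $\|\Delta_kx_k\|_2=\|x_k\|_2$, which prove
(i) and (ii). Let the columns of $X$ be a basis of the right eigenspace with
$X^*DX=I$, and let $X_k$ be the $k$th block row of $X$. Then $R=XX^*D/\lambda$,
and \eqref{eq:align} gives $\Gamma_k=(d_k/\eps)\Delta_kX_kX_k^*$. Since $\Delta_k$
is isometric on the range of $X_k$, (iii) follows.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\BP$ be purely complex with $S=0$, and let $M$ be irreducible.
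\begin{enumerate}
\item[(a)] $\mu_\BP(M)\le1$ if and only if, for each $\Delta\in\K$, the powers of
$M\Delta$ are bounded.
\item[(b)] If $\mu_\BP(M)>0$, then $\mu_\BP(M)$ is the largest $\beta>0$ for which
there are a positive $D=\diag(d_kI)$ and nonzero vectors $u,v$ such that
$M_D=D^{1/2}MD^{-1/2}$ satisfies
\[
M_Dv=\beta u,\qquad M_D^*u=\beta v,\qquad
\|u_k\|_2=\|v_k\|_2\quad(k=1,\dots,F).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) If $\mu_\BP(M)\le1$, all eigenvalues of $M\Delta$ lie in the closed unit disk.
Those on the circle belong to global extremizers and are therefore semisimple. The
converse is immediate.

(b) Take $\eps=1$ and a global extremizer, rotated so that $\lambda=\mu_\BP(M)$.
By \eqref{eq:align}, $u=D^{1/2}x$ and $v=D^{1/2}\Delta x$ solve the system with
$\beta=\lambda$. Conversely, given a solution, choose $\Delta\in\K$ with
$\Delta u=v$. Then $\beta$ is an eigenvalue of $M_D\Delta$, which is similar to
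$M\Delta$. Hence $\beta\le\mu_\BP(M)$.
\end{proof}

Part (b) is the decomposition that underlies the power method
\cite{FT86,PD93,PFD88}, obtained here with no assumption on the extremal
eigenvalue or its eigenvectors.

\begin{remark}
The matrix $M_2$ of Section~\ref{sec:ex} shows that irreducibility cannot be
omitted. For $S=0$, a permutation of the blocks brings any $M$ to block triangular
form with irreducible diagonal parts. Theorem~\ref{th:main} applies to each part
that carries the eigenvalue $\lambda$. The number of these parts therefore bounds
the size of the Jordan blocks of $\lambda$.
\end{remark}

\subsection{Repeated scalar blocks}

The proof of Proposition~\ref{prop:key} depends on the determinant being
multiaffine. The next theorem determines to what extent repeated scalar blocks can
be admitted. Recall that $2S+F\le3$ is also the condition under which the SSV
always equals its scaled upper bound \cite{PD93}.

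\begin{theorem}\label{th:class}
Let $\BP$ be purely complex. If $S=0$ or $2S+F\le3$, then for every irreducible
$M$ the eigenvalue of every local extremizer is semisimple. In all other cases,
whatever the block sizes, there is an irreducible $M$ with a global extremizer
whose eigenvalue is defective.
\end{theorem}
\begin{proof}
The case $S=0$ is Theorem~\ref{th:main}. For $(S,F)=(1,0)$ no matrix is
irreducible.

\smallskip
\emph{The case $S=F=1$.} Let $\eps=\lambda=1$ and
$\Delta=\diag(\delta I,\Delta_2)$. Irreducibility has two consequences. First,
every right eigenvector $x$ has $x_2\ne0$, since otherwise it would span a
subspace invariant under $M$ and $\BP$. Second, $[\,I-\delta M_{11},\ M_{12}\,]$
has full row rank, since for a left null vector $w\neq0$ the subspace
$\{x:w^*x_1=0\}$ would be invariant.

Suppose that $(I-M\Delta)x=0$ and $(I-M\Delta)x'=x\ne0$. For small $\sigma>0$ put
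$t=1-\sigma$ and $\tilde x=x-\sigma x'$. Then
$(I-tM\Delta)\tilde x=O(\sigma^2)$. By the rank condition there are
$a=\tilde x_1+O(\sigma^2)$ and $b=t\Delta_2\tilde x_2+O(\sigma^2)$ with
$a=t\delta M_{11}a+M_{12}b$. The vector
$c=t\delta M_{21}a+M_{22}b=\tilde x_2+O(\sigma^2)$ tends to $x_2\ne0$. Set
\[
\Delta'=\diag\Big(t\delta I,\ t\Delta_2+\frac{(b-t\Delta_2c)c^*}{c^*c}\Big)
=t\Delta+O(\sigma^2).
\]
Then $M\Delta'$ fixes the vector $(a,c)$, and $\|\Delta'\|_2<1$ for small
$\sigma$. This contradicts \eqref{eq:nonzero}.

\smallskip
\emph{The case $S\ge1$, $2S+F\ge4$.} Assume first that all full blocks have size
one. Number the coordinates so that $1$ and $2$ belong to the first repeated
block, while $3$ and $4$ do not. Define $M$ by
\[
Me_1=e_2+\tfrac12e_3-e_4,\qquad Me_2=\tfrac12e_4,\qquad
Me_4=e_2+\tfrac12e_3+\tfrac12e_4,
\]
and by the chain
\[
e_3\mapsto e_5\mapsto e_6\mapsto\dots\mapsto e_\ell\mapsto
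e_1+\tfrac12e_3+\tfrac12e_4 .
\]
Here $\ell=n$ if $n>4$. If $n=4$, then $\ell=3$ and only the last arrow is
present. Let $\Delta=\diag(\delta,\delta,\delta_3,\dots,\delta_n)$ and
$\alpha=\delta_3\prod_{j\ge5}\delta_j$. Eliminating all coordinates except the
third and fourth gives
\begin{align*}
\det(I-M\Delta)
&=\det\left(I-\frac12
\begin{pmatrix}1+\delta&1\\(1-\delta)^2&1+\delta\end{pmatrix}
\begin{pmatrix}\alpha&0\\0&\delta_4\end{pmatrix}\right)\\
&=1-\tfrac12(1+\delta)(\alpha+\delta_4)+\delta\alpha\delta_4 .
\end{align*}
The determinant is unchanged if the off-diagonal entries $1$ and $(1-\delta)^2$
are both replaced by $1-\delta$. Including the factor $\frac12$, the first matrix
then becomes normal, with eigenvalues $1$ and $\delta$. So the determinant is
nonzero for $\|\Delta\|_2<1$, and $\mu_\BP(M)\le1$. For $\Delta=tI$ it equals
$1-\frac12(1+t)(t^{n-3}+t)+t^{n-1}$, which has a multiple root at $t=1$. On the
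other hand, $Mx=x$ forces $x_4=0$ and $x_j=x_3$ for all $j\neq4$. Hence $(I,1)$ is
a global extremizer for $\eps=1$, with a defective eigenvalue.

We check irreducibility by Norton's test. The kernel of $M$ is spanned by
$b=e_1+3e_2-e_4$, and that of $M^*$ by $c=e_1+e_2-2e_3$. Let $\mathcal V$ be
invariant under $M$ and $\BP$. Then $\mathcal V^\perp$ is invariant under $M^*$
and $\BP$. Either $b\in\mathcal V$, or $M\mathcal V=\mathcal V$ and
$c\in\mathcal V^\perp$. Note that $\BP$ contains the projection onto the first
block.

If $b\in\mathcal V$, then $\mathcal V$ contains $e_4$ and $e_1+3e_2$. From $Me_4$
we obtain $e_2$ and $e_3$, and then $e_1$ and the whole chain. So
$\mathcal V=\C^n$.

If $c\in\mathcal V^\perp$, then $\mathcal V^\perp$ contains $e_3$, $e_1+e_2$ and
$2M^*e_3=e_1+e_4+e_\ell$. If $\ell$ is outside the first block, this gives
$e_1\in\mathcal V^\perp$. Otherwise it gives $e_4$ and $e_1+e_\ell$, and
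$2M^*e_4=-2e_1+e_2+e_4+e_\ell$ again yields $e_1\in\mathcal V^\perp$. In both
cases we then obtain $e_2$, $M^*e_1=e_\ell$, $e_4$ and the whole chain. So
$\mathcal V=\{0\}$.

For larger full blocks we use $EME^*$, where the block diagonal isometry $E$ is
the identity on the repeated blocks and a unit column on each full block. The
nonzero eigenvalues of $EME^*\Delta$ and their Jordan structure are those of
$ME^*\Delta E$, so $(I,1)$ is again a defective global extremizer. An invariant
subspace $\mathcal V$ either contains a given full block or is orthogonal to it,
and $E^*\mathcal V$ is invariant for the smaller problem. Hence $EME^*$ is
irreducible.
\end{proof}

\section{General complex/real perturbations}\label{sec:mix}

We now allow both repeated scalar and full blocks to be real. The matrix $\Gamma$
is given by \eqref{eq:Gamma}, with the function $f$ of the problem at hand.

\subsection{Extremizers}

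The following result extends \cite[Theorem 4.2]{GRK} to multiple eigenvalues,
degenerate eigenvectors and real full blocks.

\begin{theorem}\label{th:mix}
Let $(\Delta,\lambda)$ be a local extremizer of \eqref{eq:P2}. Then statement
{\rm(i)} of Theorem~\ref{th:ext} holds for all blocks, statement {\rm(ii)} holds
for all $H\in\cF$ that vanish on the real blocks, and statement {\rm(iii)} holds
for all complex blocks.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{th:ext} uses no property of $f$ other than being
holomorphic and nonconstant near $\lambda$. For a real block, $\Gamma_k$ and hence
$U_kV_k^*$ are real, so the comparison in (i) is admissible. For (ii), replace
$\cF$ by its subspace of matrices vanishing on the real blocks, which is a complex
vector space, and put $\Delta^\circ_k=\Delta_k$ on the real blocks. Then
$H_0=\Delta-\Delta^\circ$ lies in this subspace, the formula for
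$\|\Delta^\circ+H\|_2$ remains valid, and the proofs of (ii) and (iii) apply word
for word.
\end{proof}

\subsection{Generic matrices}

Since an extremizer depends on $M$, it is not evident that it avoids multiple
eigenvalues for generic $M$. We prove this by varying $M$ itself.

\begin{theorem}\label{th:gen}
Fix $\BP$, $\eps$ and one of the problems \eqref{eq:P1}, \eqref{eq:P2}. For all
$M\in\C^{n\times n}$ outside a set of Lebesgue measure zero, every local
extremizer $(\Delta,\lambda)$ with $\lambda\ne0$ has the following properties:
$\lambda$ is simple, and every complex block satisfies $\Gamma_k\ne0$ and
$\|\Delta_k\|_2=1$.
\end{theorem}
\begin{proof}
Let $\mathcal U\subset\BP$ and $\mathcal W\subset\C$ be closed balls with rational
centers and radii, where $\mathcal W$ avoids the singularity of $f$. Define
\[
\nu(M)=\max\{\Re f(\lambda'):\ \lambda'\in\mathcal W
\text{ is an eigenvalue of }\eps M\Delta',\ \Delta'\in\mathcal U\cap\K\},
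\]
with $\max\emptyset=-\infty$. Every local extremizer attains $\nu(M)$ for some
such pair of balls that contain $\Delta$ and $\lambda$ in their interiors. There
are countably many pairs, so it suffices to treat one of them.

The function $e^\nu$ is semialgebraic, and hence continuously differentiable
outside a closed semialgebraic set of measure zero \cite{BCR}. We discard this
set. On the remaining open set $\mathcal O$ where $\nu$ is finite, define the
semialgebraic matrix function $J$ by $d\nu(M)[Y]=\eps\Re\tr(J(M)Y)$. Let
$M\in\mathcal O$, and let $(\Delta,\lambda)$ be any pair that attains $\nu(M)$,
with $\lambda\ne0$ interior to $\mathcal W$.

Suppose that $\lambda$ is multiple. Take independent vectors $s_1,s_2$ with
$\eps M\Delta s_1=\lambda s_1$ and $\eps M\Delta s_2\in\lambda s_2+\C s_1$. As
$\lambda\ne0$, the vectors $\Delta s_1$ and $\Delta s_2$ are independent. So there
is a matrix $Y$ with $\eps Y\Delta s_1=s_1/f'(\lambda)$ and
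$\eps Y\Delta s_2=-s_2/f'(\lambda)$. For real $t$, the matrix $\eps(M+tY)\Delta$
has the eigenvalues $\lambda\pm t/f'(\lambda)$. This gives
$\nu(M+tY)\ge\nu(M)+|t|+O(t^2)$, which contradicts differentiability.

Thus $\lambda$ is simple. Let $x,y$ be its eigenvectors and $z=M^*y$. If we keep
$\Delta$ fixed and vary $M$, then $\Re f(\lambda)$ is a smooth minorant of $\nu$
that touches $\nu$ at $M$. The two derivatives agree, that is,
\begin{equation}\label{eq:J}
J(M)=\frac{f'(\lambda)}{y^*x}\,\Delta xy^*\ne0,\qquad
\eps MJ(M)=\frac{\lambda f'(\lambda)}{y^*x}\,xy^* .
\end{equation}

Now let $(\Delta,\lambda)$ be in addition a local extremizer, with $\Delta$
interior to $\mathcal U$, and suppose that $\Gamma_k=0$ for a complex block. Let
$\Delta'\in\mathcal U\cap\K$ differ from $\Delta$ only in this block. By
Theorem~\ref{th:ext} or~\ref{th:mix}, $(\Delta',\lambda)$ also attains $\nu(M)$,
so \eqref{eq:J} holds for it with the same $J(M)$. The second formula in
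\eqref{eq:J} shows that $x$ and $y$ are also eigenvectors of $\eps M\Delta'$. The
first then gives $\Delta'x=\Delta x$, and the equation for the left eigenvector
gives $z^*\Delta'=z^*\Delta$. The differences $\Delta'_k-\Delta_k$ span the space
of the $k$th block, so $x_k=z_k=0$. Hence $M$ belongs to the semialgebraic set
\[
\mathcal Z_k=\{M\in\mathcal O:\ J(M)\ne0,\ J(M)_{k\bullet}=0,\
J(M)M_{\bullet k}=0\},
\]
where $k\bullet$ and $\bullet k$ denote the $k$th block row and block column.

If $\mathcal Z_k$ had positive measure, it would contain an open ball. On this
ball, $J_{k\bullet}=0$ says that $\nu$ does not depend on $M_{\bullet k}$, and so
neither does $J$. But a fixed $J\ne0$ cannot satisfy $JM_{\bullet k}=0$ for an
open set of matrices $M_{\bullet k}$. So $\mathcal Z_k$ has measure zero. Outside
these sets we have $\Gamma_k\neq0$, and hence $\|\Delta_k\|_2=1$, for every
complex block.
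\end{proof}

\subsection{An illustrative example}

Real parameters of a worst-case perturbation need not lie at the ends of their
range; see \cite{YD97}. The same happens for \eqref{eq:P2}, and it shows that the
restrictions to complex blocks in Theorems~\ref{th:mix} and~\ref{th:gen} are
necessary. Let
\[
M_0=\diag(1+\iu,\,0),\qquad
\BP=\{\diag(\delta_1,\delta_2):\delta_1\in\R,\ \delta_2\in\C\},\qquad\eps=1.
\]
The global minimizers of \eqref{eq:P2} have $\delta_1=1/2$ and
$\lambda=(1+\iu)/2$. Thus $\Gamma_1=0$, although $\lambda$ depends on $\delta_1$.
By compactness, for all $M$ near $M_0$ the global minimizers have $\delta_1$ near
$1/2$ and $\lambda$ near $(1+\iu)/2$. For almost all of these $M$,
Theorem~\ref{th:gen} shows that $\lambda$ is simple and
$\|\Delta\|_2=|\delta_2|=1$. Yet $\Gamma_1=0$ by Theorem~\ref{th:mix}. The
assumption on real blocks in \cite[Theorem 4.2]{GRK} therefore fails on a set of
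matrices of positive measure.

\section*{Conclusions}

For local extremizers with nonzero objective value, the characterization in
\cite{GRK} extends to arbitrary eigenvalues once the eigenvector products are
replaced by $\Gamma$. A complex block can have norm less than one only if it does
not affect the eigenvalue. For nonrepeated complex blocks, irreducibility of $M$
alone excludes Jordan blocks and provides a positive scaling between the right and
left eigenspaces. In the presence of repeated scalar blocks, it excludes Jordan
blocks only when $2S+F\le3$. Our arguments are qualitative. We do not know whether
the condition number of $D$ in Theorem~\ref{th:main} can be bounded uniformly over
the extremizers of a fixed irreducible matrix.

\begin{thebibliography}{99}
\bibitem{AA} A.~Al Ahmadieh, \emph{The fiber of the principal minor map},
arXiv:2309.00806.
\bibitem{AV} A.~Al Ahmadieh and C.~Vinzant, \emph{Determinantal representations
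and the image of the principal minor map}, Int. Math. Res. Not. (2024).
\bibitem{BKPS} K.~Bickel, G.~Knese, J.~E.~Pascoe and A.~Sola, \emph{Local theory
of stable polynomials and bounded rational functions of several variables},
arXiv:2109.07507.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry},
Springer, 1998.
\bibitem{BYDM94} R.~P.~Braatz, P.~M.~Young, J.~C.~Doyle and M.~Morari,
\emph{Computational complexity of $\mu$ calculation}, IEEE Trans. Automat. Control
39 (1994), 1000--1002.
\bibitem{Br07} P.~Br\"and\'en, \emph{Polynomials with the half-plane property and
matroid theory}, Adv. Math. 216 (2007), 302--320.
\bibitem{COSW} Y.-B.~Choe, J.~G.~Oxley, A.~D.~Sokal and D.~G.~Wagner,
\emph{Homogeneous multivariate polynomials with the half-plane property}, Adv.
Appl. Math. 32 (2004), 88--187.
\bibitem{D82} J.~C.~Doyle, \emph{Analysis of feedback systems with structured
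uncertainties}, IEE Proc. D 129 (1982), 242--250.
\bibitem{FT86} M.~K.~H.~Fan and A.~L.~Tits, \emph{Characterization and efficient
computation of the structured singular value}, IEEE Trans. Automat. Control 31
(1986), 734--743.
\bibitem{GRK} N.~Guglielmi, M.-U.~Rehman and D.~Kressner, \emph{A novel iterative
method to approximate structured singular values}, arXiv:1605.04103.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer,
1995.
\bibitem{NP26} V.~Noferini and F.~Poloni, \emph{Matrix nearness problems
revisited}, arXiv:2610.40313.
\bibitem{PD93} A.~Packard and J.~C.~Doyle, \emph{The complex structured singular
value}, Automatica 29 (1993), 71--109.
\bibitem{PFD88} A.~Packard, M.~K.~H.~Fan and J.~C.~Doyle, \emph{A power method for
the structured singular value}, Proc. 27th IEEE Conference on Decision and
Control, 1988.
\bibitem{Treil} S.~Treil, \emph{The gap between complex structured singular value
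$\mu$ and its upper bound is infinite}, preprint.
\bibitem{YD97} P.~M.~Young and J.~C.~Doyle, \emph{A lower bound for the mixed
$\mu$ problem}, IEEE Trans. Automat. Control 42 (1997), 123--128.
\end{thebibliography}

\end{document}
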